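\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L_{p,q}}

\begin{document}
\title{Deriving the projection onto the monotone extended second-order cone
from a single variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Ferreira, Gao and N\'emeth on
projecting onto the monotone extended second-order cone (MESOC) and its dual.
All three cases of the theorem are read off from the variational inequality of
one nonnegative isotonic regression. No dual cone and no complementarity set
has to be computed. The argument also shows that one run of the
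pool-adjacent-violators algorithm (PAVA) yields both projections in every case.
\end{abstract}

\section{Introduction}
Our aim is to simplify the proof of the projection formulas for the MESOC,
which are due to Ferreira, Gao and N\'emeth \cite[Theorem~8]{FGN}. Their proof,
the only one we know of, develops the method of \cite{FN}. It determines the
dual cone and the complementarity set of the MESOC, using Abel summation, and
characterizes the points at which the second block of either projection
vanishes. It then solves the conditions of Moreau's theorem up to a scalar,
using the equality case of Cauchy's inequality. This takes five auxiliary
results. A sixth, \cite[Lemma~7]{FGN}, identifies the scalar by means of a
regression in dimension $p+1$. The dual cone and the complementarity set are
studied further in \cite{GNS}.

We begin with that regression instead. The distance comparison behind
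\cite[Lemma~7]{FGN}, used in the opposite direction, lifts the solution of the
regression to the MESOC without any prior information about the projection.
This step, our Lemma~\ref{le:lift}, is an instance of a well-known transfer
principle; see \cite[Example~5.5]{BBC} for block-radial functions and
\cite[Theorems~1 and~2]{CB} for the same argument applied to spectral matrix
cones. By itself the principle gives neither the case distinction of
\cite[Theorem~8]{FGN} nor its formulas, which involve projections in dimension
$p$. Our contribution is the observation that these follow from a few
substitutions in the variational inequality of the regression, so that the
whole analysis of duality and complementarity can be dropped.

Section~\ref{sec:prel} states the two textbook facts on which the proof rests,
and Section~\ref{sec:cone} recalls the MESOC. The theorem is proved in
Section~\ref{sec:proj}, where its link with the PAVA is also explained. The
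last section indicates which properties of the cone were needed.

\section{Preliminaries}\label{sec:prel}
Throughout, $\ell,p,q$ are positive integers, and $\R^\ell$ and
$\R^p\times\R^q=\R^{p+q}$ carry the standard scalar product and norm. We write
$e:=(1,\dots,1)\in\R^p$, and $e^p$ and $e^{p+1}$ for the last canonical unit
vectors of $\R^p$ and $\R^{p+1}$. The vector $x^+$ has the coordinates
$\max(x_i,0)$. The \emph{monotone cone} and the \emph{monotone nonnegative
cone} are
\[
\R^\ell_{\ge}:=\{x\in\R^\ell:~x_1\ge\dots\ge x_\ell\},\qquad
\R^\ell_{\ge+}:=\{x\in\R^\ell_{\ge}:~x_\ell\ge0\}.
\]
A nonempty closed convex set $C\subseteq\R^\ell$ has exactly one point $P_C(z)$
nearest to a given $z\in\R^\ell$, and by \cite[Theorem~3.16]{BC},
\begin{equation}\label{eq:vi}
x=P_C(z)\quad\Longleftrightarrow\quad
x\in C\ \text{ and }\ \langle x-z,\,y-x\rangle\ge0\ \text{ for all }y\in C.
\end{equation}
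If $C$ is moreover a cone, with \emph{dual cone}
$C^*:=\{y:~\langle x,y\rangle\ge0\text{ for all }x\in C\}$, then Moreau's
identity \cite{Moreau} states that
\begin{equation}\label{eq:moreau}
P_{C^*}(-z)=P_C(z)-z.
\end{equation}
Dual cones will enter the proof only through \eqref{eq:moreau}.

\section{The monotone extended second-order cone}\label{sec:cone}
The MESOC, introduced in \cite{FGN}, is the closed convex cone
\[
\LL:=\{(y,v)\in\R^p\times\R^q:~y_1\ge\dots\ge y_p\ge\|v\|\}.
\]
From now on we abbreviate
\[
\K:=\R^p_{\ge+},\qquad \M:=\R^{p+1}_{\ge+}\subseteq\R^p\times\R.
\]
Directly from the definitions, $(y,v)\in\LL$ if and only if $(y,\|v\|)\in\M$,
and
\begin{equation}\label{eq:M}
(y,s)\in\M\quad\Longleftrightarrow\quad y\in\K,\ \ 0\le s\le y_p
\quad\Longleftrightarrow\quad y-se\in\K,\ \ s\ge0.
\end{equation}
The shift along $e$ in the last condition also appears in
\cite[Proposition~4(i)]{FGN}.

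\section{Projection onto the monotone extended second-order cone}
\label{sec:proj}
Fix $(z,w)\in\R^p\times\R^q$ and write $w=rd$, where $r:=\|w\|$ and $\|d\|=1$.
If $w=0$, any unit vector $d$ will do. We first lift the projection onto $\M$
to the MESOC.

\begin{lemma}\label{le:lift}
Let $(x,t):=P_\M(z,r)$. Then $P_{\LL}(z,w)=(x,td)$ and
$P_{\LL^*}(-z,-w)=(x-z,(t-r)d)$.
\end{lemma}
\begin{proof}
We have $(x,td)\in\LL$. If $(y,v)\in\LL$, then $(y,\|v\|)\in\M$, so
\[
\|z-y\|^2+\|w-v\|^2\ \ge\ \|z-y\|^2+(r-\|v\|)^2\ \ge\ \|z-x\|^2+(r-t)^2.
\]
The right-hand side is the squared distance from $(z,w)$ to $(x,td)$. This
proves the first formula, and \eqref{eq:moreau} gives the second.
\end{proof}

As in \cite{FGN}, the theorem is stated in terms of the function
\[
f(\lambda):=z-\frac{1}{1+\lambda}\|w\|e+\frac{\lambda}{1+\lambda}\|w\|e^p.
\]

\begin{theorem}[Ferreira, Gao and N\'emeth]\label{th:main}
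The two projections are given as follows.
\begin{itemize}
\item[$(1)$] If $\langle P_{\K^*}(-z),e\rangle\ge\|w\|$, then
\[
P_{\LL}(z,w)=(P_\K(z),0),\qquad P_{\LL^*}(-z,-w)=(P_{\K^*}(-z),-w).
\]
\item[$(2)$] If $P_\K(z)_p\ge\|w\|$, then
\[
P_{\LL}(z,w)=(P_\K(z),w),\qquad P_{\LL^*}(-z,-w)=(P_{\K^*}(-z),0).
\]
\item[$(3)$] If $\langle P_{\K^*}(-z),e\rangle<\|w\|$ and $P_\K(z)_p<\|w\|$,
then $\lambda:=\|w\|/\langle P_\M(z,\|w\|),e^{p+1}\rangle-1$ is well defined
and positive, and
\begin{align*}
P_{\LL}(z,w)&=\left(P_\K(f(\lambda))+\frac{1}{1+\lambda}\|w\|e,\
\frac{1}{1+\lambda}w\right),\\
P_{\LL^*}(-z,-w)&=\left(P_{\K^*}(-f(\lambda))
+\frac{\lambda}{1+\lambda}\|w\|e^p,\ -\frac{\lambda}{1+\lambda}w\right).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Put $a:=P_\K(z)$, so that $P_{\K^*}(-z)=a-z$. By Lemma~\ref{le:lift} it
suffices to identify $(x,t)=P_\M(z,r)$. By \eqref{eq:vi}, this is the only
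point of $\M$ satisfying
\begin{equation}\label{eq:key}
\langle x-z,\,y-x\rangle\ \ge\ (r-t)(s-t)\qquad\text{for all }(y,s)\in\M.
\end{equation}

(1) If $(y,s)\in\M$, then $y-se\in\K$, so \eqref{eq:vi} gives
$\langle a-z,y-a\rangle\ge s\langle a-z,e\rangle\ge rs$. Thus $(a,0)\in\M$
satisfies \eqref{eq:key}, and $(x,t)=(a,0)$.

(2) Here $(a,r)\in\M$, and for this point \eqref{eq:key} reads
$\langle a-z,y-a\rangle\ge0$, which holds by \eqref{eq:vi}. Thus $(x,t)=(a,r)$.

(3) We claim that $0<t<r$. Otherwise $t(t-r)\ge0$, and taking $s=0$ in
\eqref{eq:key} gives $\langle x-z,y-x\rangle\ge0$ for all $y\in\K$, that is,
$x=a$. Then $t\le a_p<r$, which leaves only $t=0$. But now taking
$(y,s)=(a+e,1)$ gives $\langle a-z,e\rangle\ge r$, contrary to the hypothesis.

Hence $\lambda=r/t-1$ is well defined and positive, and
\begin{equation}\label{eq:lambda}
t=\frac{r}{1+\lambda},\qquad r-t=\frac{\lambda r}{1+\lambda},\qquad
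f(\lambda)=z-te+(r-t)e^p.
\end{equation}
Let $h:=x-te\in\K$. For any $k\in\K$, taking $(y,s)=(k+te,\,k_p+t)$ in
\eqref{eq:key} gives $\langle x-z,k-h\rangle\ge(r-t)k_p$. Therefore
\[
\langle h-f(\lambda),\,k-h\rangle
=\langle x-z,\,k-h\rangle-(r-t)(k_p-h_p)\ \ge\ (r-t)h_p\ \ge\ 0.
\]
So $P_\K(f(\lambda))=h$ by \eqref{eq:vi}, and
$P_{\K^*}(-f(\lambda))=h-f(\lambda)$ by \eqref{eq:moreau}. In other words,
\[
x=P_\K(f(\lambda))+te,\qquad x-z=P_{\K^*}(-f(\lambda))+(r-t)e^p.
\]
Inserting these equalities and \eqref{eq:lambda} into Lemma~\ref{le:lift} gives
the stated formulas.
\end{proof}

The proof of the main theorem is now complete. To evaluate the projections by
the PAVA, one uses in addition the following result of A.~B.~N\'emeth and
S.~Z.~N\'emeth \cite{NN}, reproduced as \cite[Theorem~9]{FGN}. Their argument
also becomes brief when it is phrased through \eqref{eq:vi}.

\begin{theorem}[N\'emeth and N\'emeth]\label{th:plus}
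Every $c\in\R^\ell$ satisfies $P_{\R^\ell_{\ge+}}(c)=P_{\R^\ell_{\ge}}(c)^+$.
\end{theorem}
\begin{proof}
Let $g:=P_{\R^\ell_{\ge}}(c)$ and $y\in\R^\ell_{\ge+}$. Both $g^+$ and $g-g^+$
have nonincreasing coordinates. Hence $g^+\in\R^\ell_{\ge+}$ and
$y+g-g^+\in\R^\ell_{\ge}$, and \eqref{eq:vi} gives
$\langle g-c,y-g^+\rangle\ge0$. Also
$\langle g^+-g,y-g^+\rangle=\langle g^+-g,y\rangle\ge0$. Adding the two
inequalities yields $\langle g^+-c,y-g^+\rangle\ge0$, and \eqref{eq:vi}
finishes the proof.
\end{proof}

Consequently the point in Lemma~\ref{le:lift} is
\begin{equation}\label{eq:pava}
(x,t)=P_{\R^{p+1}_{\ge}}(z,\|w\|)^+,
\end{equation}
the positive part of the output of the PAVA \cite{BestChakravarti} on the data
$(z_1,\dots,z_p,\|w\|)$. Both projections are thus obtained from one isotonic
regression, in place of the two used in \cite{FGN}, and there is no need to
test which case of Theorem~\ref{th:main} applies.

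\begin{remark}
For $p=1$, formula \eqref{eq:pava} gives $(x,t)=(z,\|w\|)$ if $z\ge\|w\|$, and
$x=t=\frac12(z+\|w\|)^+$ otherwise. Lemma~\ref{le:lift} is then the classical
formula for projecting onto the Lorentz cone.
\end{remark}

\section{Final remarks}
We have obtained the full statement of \cite[Theorem~8]{FGN} from the triangle
inequality and the general facts \eqref{eq:vi} and \eqref{eq:moreau}. The
ordering of the coordinates was used only through \eqref{eq:M}. Hence
Theorem~\ref{th:main} holds, with the same proof, for every closed convex cone
$\K\subseteq\R^p$ that contains $e$ and satisfies $y_p\ge0$ and $y-y_pe\in\K$
for all $y\in\K$. One defines $\M$ by the first equivalence in \eqref{eq:M} and
replaces $\LL$ by $\{(y,v):~y\in\K,\ y_p\ge\|v\|\}$. The second equivalence in
\eqref{eq:M} then follows from the identities $y-se=(y-y_pe)+(y_p-s)e$ and
$y=(y-se)+se$. For example, $\K$ may consist of the nonnegative vectors that
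are isotone for a partial order on $\{1,\dots,p\}$ whose least element is $p$.

\end{document}
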